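# How Long Can an Algorithm Follow the Accelerated ADMM Flow? Exponential Oracle Complexity and a Sharp Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated ADMM and Nesterov's method are often studied through a second-order differential inclusion with damping $r/t$. We determine the worst-case cost of following its trajectory up to time $T$, for every $r>0$, using local and proximal queries to the objective.

Over Lipschitz convex objectives in dimension at least two, no fixed number of queries reduces the relative error below a positive constant, even with randomization. If the gradient is also $\beta$-Lipschitz and the dimension is at least three, the cost is exponential in $K=\sqrt\beta\,T$. Relative accuracy $1/K$, for example, takes $e^{(1+o(1))K/\sqrt8}$ deterministic queries or $e^{(1+o(1))K/\sqrt{18}}$ randomized queries.

Accelerated ADMM attains the deterministic exponent. For Lipschitz smooth terms, relaxation below $4/3$ and penalty $\rho\to\infty$, its continuous limit is valid up to time $(1-o(1))\sqrt{2/\beta}\,\log\rho$. In dimension at least three, the constant $\sqrt2$ cannot be improved in the worst case.

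## 1. Introduction

The alternating direction method of multipliers (ADMM) is a standard method for the convex problem

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+g(Ax),$$

where $A$ has full column rank. One way to understand its variants is to send the penalty $\rho$ to infinity and study the resulting dynamical system. Yuan et al. (2019) carried out this program for nonsmooth objectives. For accelerated generalized ADMM (G-ADMM) with relaxation $\alpha$, on the time scale $t=k/\sqrt\rho$, they obtained

$$0\in M\Big(\ddot X+\frac rt\dot X\Big)+\partial F(X),\qquad M=\frac1\alpha A^\top A. \tag{1}$$

They also proved that the objective gap along (1) is $O(1/t^2)$ for $r\ge3$.

Their derivation gives no error estimate. To use (1) as a prediction, one needs to know how large $\rho$ must be and for how long the prediction holds. For the first-order inclusion $0\in\dot X+\partial F(X)$, convexity alone is enough: $N$ proximal steps give error $O(LT/N)$ on $[0,T]$ for every $L$-Lipschitz convex $F$ (Rulla, 1996; Nochetto et al., 2000). We show that (1) behaves very differently, whichever discretization is used.

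### 1.1. Our Contributions

- **No uniform rate without a curvature bound** (Theorem 2). Over Lipschitz convex functions on the plane, no fixed query budget predicts $X(T)$, or even $F(X(T))$, to small constant relative accuracy. Hölder continuity of the gradient with an exponent below one does not help.
- **The exact exponential cost with a curvature bound** (Theorem 3). For Lipschitz, $\beta$-smooth convex functions and $d\ge3$, we find the deterministic and randomized exponents in $K=\sqrt\beta\,T$. By comparison, Nesterov's method matches the flow's $O(1/T^2)$ objective guarantee in $O(K)$ steps.
- **The horizon of the continuous limit** (Theorem 5 and Corollary 6). For Lipschitz smooth $f,g$ and $0<\alpha<4/3$, accelerated G-ADMM has error $O(\rho^{-1/2}e^{\sqrt{\beta/8}\,t})$. The resulting horizon is sharp in the worst case for $d\ge3$.

The lower bounds come from one construction. One coordinate moves steadily and serves as a clock. It modulates the curvature in the remaining coordinates, which amplifies a tiny hidden impulse by parametric resonance. The resonant frequency is then lowered gradually, so that the oscillation reaches macroscopic size while the objective stays convex.

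### 1.2. Related Work

Su et al. (2016) derived the ODE for Nesterov's method and proved convergence to it for a fixed smooth objective on a fixed time interval. França et al. (2018) derived the corresponding flow for the accelerated ADMM of Goldstein et al. (2014). Apidopoulos et al. (2018) studied the nonsmooth inclusion through Moreau–Yosida approximation. Orvieto and Lucchi (2019) used shadowing to avoid exponential error bounds under additional structure. Ryu (2026) showed that accelerated trajectories can have infinite length.

The closest result is that of Attia and Koren (2021). They proved that Nesterov's discrete method can separate nearby initial points exponentially fast on a smooth convex function. Our results concern the flow from a known initial point, apply to all algorithms, and identify the exponent.

For fixed $\beta$ and $T$, the orders $N^{-1}$ and $N^{-3/2}$ are classical for Lipschitz ODEs (Kacewicz, 1984; Heinrich and Milla, 2008). Our contribution is the sharp exponential dependence on the horizon within convex accelerated flows. We borrow hidden bumps from Bakhvalov (1959), randomized stepping from Stengle (1990), and a scalar resonant equation from Colombini et al. (1979).

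## 2. Main Results

### 2.1. The Query Model

The change of variables $x\mapsto M^{1/2}x$ reduces (1) to $M=I$. We fix $r>0$ and start from rest:

$$0\in\ddot X+\frac rt\dot X+\partial F(X),\qquad X(0)=x_0,\quad \dot X(0)=0. \tag{2}$$

Let $\mathcal F(L,\beta)$ be the class of convex $L$-Lipschitz functions on $\mathbb R^d$ with $\beta$-Lipschitz gradient. For these functions (2) has a unique solution. It moves at most $LT^2/2$ by time $T$, so we measure errors relative to $LT^2$.

**Definition 1 (Queries and minimax error).** A query is a pair $(x,\gamma)\in\mathbb R^d\times[0,\infty)$. The answer is the point $\operatorname{prox}_{\gamma F}(x)$, which is $x$ when $\gamma=0$, together with the germ of $F$ at that point. In particular, it includes the value and all existing derivatives there.

An algorithm knows $x_0$ and all class parameters, and makes at most $N\ge1$ adaptive queries. For output $\hat x$, define

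$$\mathrm{Err}^{\rm det}_N=\inf_{\text{deterministic algorithms}}\ \sup_{F\in\mathcal F(L,\beta)}\|\hat x-X(T)\|.$$

Define $\mathrm{Err}_N^{\rm ran}$ in the same way, with randomized algorithms and expected error.

### 2.2. Objectives without a Curvature Bound

**Theorem 2.** *Let $r>0$ and $0<\nu<1$. There are $c,C>0$, depending only on $r$ and $\nu$, with the following property. For all $d\ge2$, $L,T>0$, $N\ge1$ and every randomized $N$-query algorithm, there are convex $L$-Lipschitz $C^\infty$ functions $F_0,F_1$, with a common minimizer $x^*$ and minimum value $0$, such that:*

1. *With the same random bits, the algorithm gives the same output on $F_0$ and $F_1$ with probability at least $0.99$.*
2. *The solutions of (2) satisfy $X_0(T)=x^*$, whereas*
$$\|X_1(T)-x^*\|\ge cLT^2,\qquad F_1(X_1(T))\ge cL^2T^2.$$
3. *We have $\|x_0-x^*\|\le CLT^2$ and $\|\nabla F_i(x)-\nabla F_i(x')\|\le CL\big(\|x-x'\|/(LT^2)\big)^\nu$.*

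The objective uncertainty is therefore a constant multiple of $\|x_0-x^*\|^2/T^2$, the order of the accelerated guarantee itself. The hard functions depend on $N$, and their curvature grows with $N$. Since each is smooth, the theorem applies to the Lipschitz convex class under any notion of solution that extends the classical one, including shock solutions.

### 2.3. Objectives with a Curvature Bound

**Theorem 3.** *Let $r>0$, $d\ge3$ and $0<\Lambda<1/\sqrt8$. There are $c,K_0>0$ depending only on $r,\Lambda$, and $C$ depending only on $r$, such that for $K=\sqrt\beta\,T\ge K_0$ and all $N\ge1$,*

$$c\min\Big\{1,\frac{e^{\Lambda K}}N\Big\}\le\frac{\mathrm{Err}_N^{\rm det}}{LT^2}\le C\min\Big\{1,\frac{e^{K/\sqrt8}}N\Big\},$$

$$c\min\Big\{1,\frac{e^{\Lambda K}}{N^{3/2}}\Big\}\le\frac{\mathrm{Err}_N^{\rm ran}}{LT^2}\le C\min\Big\{1,\frac{K^2e^{K/\sqrt8}}{N^{3/2}}\Big\}.$$

*For $d=2$, the same bounds hold with $0<\Lambda<1/20$.*

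Setting the relative error to $1/K$ and letting $\Lambda\uparrow1/\sqrt8$ gives the query counts in the abstract.

The theorem also describes the Moreau–Yosida equations used to construct shock solutions. The class $\mathcal F(L,1/\mu)$ consists exactly of the envelopes $F_\mu$ of $L$-Lipschitz convex functions: a member $G$ is the envelope of $(G^*-\frac\mu2\|\cdot\|^2)^*$. For $d\ge3$, the worst-case deterministic cost of following these equations by queries to $F_\mu$ thus has exponent $T/\sqrt{8\mu}$.

### 2.4. Accelerated G-ADMM

Start from $\hat z_0=z_0=Ax_0$ and $\hat u_0=u_0=0$. With $\gamma_{k+1}=k/(k+r)$, the algorithm is

$$\begin{aligned}
x_{k+1}&=\arg\min_x\ f(x)+\tfrac\rho2\|Ax-\hat z_k+\hat u_k\|^2,\\
z_{k+1}&=\arg\min_z\ g(z)+\tfrac\rho2\|\alpha Ax_{k+1}+(1-\alpha)\hat z_k-z+\hat u_k\|^2,\\
u_{k+1}&=\hat u_k+\alpha Ax_{k+1}+(1-\alpha)\hat z_k-z_{k+1},\\
\hat u_{k+1}&=u_{k+1}+\gamma_{k+1}(u_{k+1}-u_k),\\
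\hat z_{k+1}&=z_{k+1}+\gamma_{k+1}(z_{k+1}-z_k).
\end{aligned}\tag{3}$$

**Assumption 4.** The functions $f,g$ are convex and Lipschitz, with Lipschitz gradients. The matrix $A$ has full column rank, $r>0$, and $0<\alpha<4/3$. The sum $F$ is $\beta$-smooth in the norm $\|x\|_M=\sqrt{x^\top Mx}$, with $\beta>0$.

**Theorem 5.** *Under Assumption 4, let $X$ solve (1) from rest at $x_0$, and put $t_k=k/\sqrt\rho$. For all $\rho>0$ and $k\ge0$,*

$$\|x_k-X(t_k)\|_M\le C\rho^{-1/2}\exp\big(\sqrt{\beta/8}\;t_k\big).$$

*Here $C$ depends only on $r,\alpha,\beta$, the extreme singular values of $A$, and the Lipschitz constants of $f,g,\nabla f,\nabla g$.*

**Corollary 6 (Sharp horizon).** *Fix $A,r,\alpha,\beta$ as in Assumption 4, and let $L,\theta>0$. Set $N=\lfloor\theta\sqrt{2\rho/\beta}\,\log\rho\rfloor$ and $T=N/\sqrt\rho$.*

1. *If $\theta<1$ and Assumption 4 holds, then $\max_{k\le N}\|x_k-X(t_k)\|_M=O(\rho^{-(1-\theta)/2})$ as $\rho\to\infty$.*
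2. *If $\theta>1$ and $d\ge3$, then for every sufficiently large $\rho$ there is an instance with $g=0$ and $f\in\mathcal F(L,\beta)$, in the norm $\|\cdot\|_M$, such that $\|x_N-X(T)\|_M\ge c(r,\theta)LT^2$.*

**Remark 7 (One objective in Hilbert space).** Let $\epsilon_N\to0$ be any positive sequence. Take $A=I$, $\alpha=1$, $g=0$, $x_0=0$, $T=1$ and $\rho=N^2$. Choose increasing $N_j$ with $\epsilon_{N_j}\le4^{-j}$. Theorem 2 gives a smooth, convex, $2^{-j}$-Lipschitz function $f_j$ on $\mathbb R^2$ on which (3) has error at least $c2^{-j}/2$ at $N=N_j$.

On $\ell^2$, set $f(x)=\sum_j(f_j(x^j)-f_j(0))$. This function is convex and $1$-Lipschitz, and both (2) and (3) decouple across blocks. The solution is unique, but the error of (3) on this single objective is not $O(\epsilon_N)$.

## 3. Conclusion

Convexity controls the objective gap along the accelerated flow, but it does not make the trajectory cheap to predict. In the smooth setting of Corollary 6, the worst-case horizon of the continuous limit is logarithmic in the penalty. Without a curvature bound there is no uniform error estimate that tends to zero.

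These results do not affect the Lyapunov rates of the flow, and special classes such as quadratics may be much easier. We have not treated $d=1$ or determined the exact exponent for $d=2$.

## A. Preliminaries of the Accelerated Inclusion

For bounded measurable $p$, the solution of $\ddot Z+(r/t)\dot Z=-p$ from rest satisfies

$$\dot Z(t)=-t^{-r}\int_0^t t'^{\,r}p(t')\,dt',\qquad \|\dot Z(t)\|\le\frac{t\|p\|_\infty}{r+1},\qquad\|\ddot Z\|\le2\|p\|_\infty. \tag{4}$$

Picard iteration on this formula gives a global solution of (2) for $F\in\mathcal F(L,\beta)$. Lemma 8 below gives uniqueness.

**Scaling.** Replacing $F$ by $(a^2/b^2)F(\cdot/a)$ replaces $X(t)$ by $aX(t/b)$, and $(L,\beta,T)$ by $(aL/b^2,\beta/b^2,bT)$. This preserves $K$, relative errors and query counts. Translations preserve them too.

**Lemma 8.** *Let $F\in\mathcal F(L,\beta)$ and $\lambda_*=\sqrt{\beta/8}$. Suppose $Z$ starts from rest at $x_0$ and satisfies $\ddot Z+(r/t)\dot Z+\nabla F(Z)=e(t)$, with $e$ bounded. Put $D=Z-X$ and define the energy functional $\mathcal E=\|\dot D\|^2+\frac\beta2\|D\|^2$. Then*

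$$\dot{\mathcal E}\le2\lambda_*\mathcal E+2\langle\dot D,e\rangle\ \text{ a.e.},\qquad \|D(t)\|\le\sqrt{2/\beta}\int_0^te^{\lambda_*(t-t')}\|e(t')\|\,dt'. \tag{5}$$

*Proof.* Cocoercivity of $\nabla F$ is equivalent to

$$\big\|\nabla F(Z)-\nabla F(X)-\tfrac\beta2D\big\|\le\tfrac\beta2\|D\|.$$

Differentiating $\mathcal E$ and dropping the nonpositive damping term gives $\dot{\mathcal E}\le\beta\|D\|\|\dot D\|+2\langle\dot D,e\rangle$. Now use $\mathcal E\ge\sqrt{2\beta}\,\|D\|\|\dot D\|$. The second estimate follows from Gronwall's inequality for $\sqrt{\mathcal E}$. ∎

## B. Proofs of the Theorems Related to Upper Bounds

Section B.1 proves Theorem 5, and Section B.2 proves the upper bounds in Theorem 3.

### B.1. Proof of Theorem 5

The iteration commutes with invertible linear changes of $x$, so we may assume $A^\top A=\alpha I$. Put $h=\rho^{-1/2}$ and $\gamma_0=0$. A hat denotes the extrapolation in (3). Implied constants depend only on the quantities listed in the theorem.

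(i) *Reduction to one sequence.* Let $q_k=z_k+u_k$ and $\xi_k=A^\top q_k/\alpha$. The optimality conditions and the multiplier update give

$$u_{k+1}=h^2\nabla g(z_{k+1}),\qquad q_{k+1}-\hat q_k=\alpha(Ax_{k+1}-\hat z_k),\qquad A^\top(Ax_{k+1}-\hat z_k)=-h^2p_k,$$

where $p_k=\nabla f(x_{k+1})+A^\top\hat u_k/h^2$. Thus $u_k,\hat u_k=O(h^2)$ and $p_k=O(1)$. Moreover,

$$\xi_{k+1}=\hat\xi_k-h^2p_k,\qquad x_{k+1}=\xi_{k+1}+O(h^2).$$

(ii) *The orthogonal component.* Let $\Pi$ project onto the orthogonal complement of the range of $A$, and set $n_k=\Pi q_k$. Then $n_0=0$ and

$$n_{k+1}=(1-\alpha)\hat n_k+\alpha\Pi\hat u_k.$$

As $\gamma_k\to1$, the companion matrices converge to a matrix with characteristic polynomial $\zeta^2-2(1-\alpha)\zeta+(1-\alpha)$. Its roots lie in the open unit disc because $0<\alpha<4/3$. After a number of steps depending only on $r$ and $\alpha$, the companion matrices are therefore uniform contractions in one fixed quadratic norm. Hence $n_k=O(h^2)$ and $z_k=A\xi_k+O(h^2)$.

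Set $v_0=0$ and $v_k=(\xi_k-\xi_{k-1})/h$. Then $v_{k+1}=\gamma_kv_k-hp_k$, so $v_k=O(t_k)$. Since $\gamma_1=0$ and both gradients are Lipschitz,

$$p_k=\nabla F(\xi_k)+O(ht_k)\qquad(k\ge1). \tag{6}$$

(iii) *Interpolation.* Let $Z$ start from rest at $x_0$ and solve $\ddot Z+(r/t)\dot Z=-p_k$ on $[t_k,t_{k+1})$. By (4),

$$\dot Z(t_{k+1})=\Big(\frac k{k+1}\Big)^r\dot Z(t_k)-hp_k+O\Big(\frac h{k+1}\Big).$$

Also $(k/(k+1))^r-\gamma_k=O((k+1)^{-2})$. Therefore $d_k=\|v_k-\dot Z(t_k)\|$ satisfies

$$(k+1)^rd_{k+1}\le k^rd_k+Ch(k+1)^{r-1}.$$

Summing gives $d_k=O(h)$. Since $\ddot Z=O(1)$, it follows that $Z(t_k)-\xi_k=O(ht_k)$.

By (6), the residual $e(t)=\nabla F(Z(t))-p_k$ is $O(ht)$ for $t\ge h$. It is $O(1)$ on $[0,h]$. Lemma 8 now gives

$$\|Z(t)-X(t)\|\le Che^{\lambda_*t}\Big(1+\int_0^\infty t'e^{-\lambda_*t'}dt'\Big).$$

Finally, $x_k-Z(t_k)=O(ht_k)=O(he^{\lambda_*t_k})$. ∎

### B.2. Proof of the Upper Bounds in Theorem 3

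Normalize $L=\beta=1$, so that $T=K$, and assume $K\ge1$. Let $h=T/N$ and $t_k=kh$. The output $x_0$ has error at most $T^2/2$.

For the deterministic bound, use (3) with $A=I$, $\alpha=1$, $f=F$, $g=0$ and $\rho=h^{-2}$. Each step is one query. Theorem 5 bounds the error by $Che^{K/\sqrt8}\le CT^2e^{K/\sqrt8}/N$.

For the randomized bound, define $Z$ as in step (iii) above, now with

$$p_k=\nabla F\big(Z(t_k)+\theta_kh\dot Z(t_k)\big),$$

where the $\theta_k$ are independent and uniform on $[0,1]$. Output $Z(T)$. On $[t_k,t_{k+1})$, split the residual as $e=e_1+e_2$, where

$$e_1(t)=\nabla F\big(Z(t_k)+(t-t_k)\dot Z(t_k)\big)-p_k.$$

By (4), $\|e_1\|\le hT$ and $\|e_2\|\le h^2$. Conditionally on the past, $\int_{t_k}^{t_{k+1}}e_1$ has mean zero.

Put $Y=e^{-2\lambda_*t}\dot D$ and $\Sigma^2=\sup_{t\le T}\mathbb E[e^{-2\lambda_*t}\mathcal E(t)]$. By (5),

$$e^{-2\lambda_*t}\mathcal E(t)\le2\int_0^t\langle Y,e\rangle.$$

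The term $e_2$, the first interval, and the last incomplete interval contribute at most $Ch^2T\Sigma$ in expectation.

On every other interval, we may subtract $Y(t_k)$ from $Y$ in the $e_1$ term without changing its expectation. That term then contributes at most $2h^2T\int_{t_k}^{t_{k+1}}\mathbb E\|\dot Y\|$. The equation for $D$ gives $\mathbb E\|\dot Y\|\le C(1+1/t)\Sigma+2hT$. Consequently,

$$\Sigma^2\le Ch^2T(T+\log N)\Sigma+Ch^3T^3.$$

Thus $\Sigma\le CT^4N^{-3/2}$, and $\mathbb E\|D(T)\|\le\sqrt2e^{\lambda_*T}\Sigma$ gives the claim. ∎

## C. Proofs of the Theorems Related to Lower Bounds

Section C.1 gives the resonant linear equation, and Section C.2 embeds it in a convex objective. Sections C.3, C.4 and C.5 deduce Theorem 2, the lower bounds in Theorem 3, and Corollary 6. The notation is independent of Appendix B.

### C.1. A Resonant Linear Equation

For $y''+P(\sigma)y=0$, let $\Gamma(\sigma,\sigma')$ be the matrix solution with $\Gamma=0$ and $\partial_\sigma\Gamma=I$ at $\sigma=\sigma'$.

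**Lemma 9.** *Let $d=3$ and $0<\lambda<1/\sqrt8$, or let $d=2$ and $\lambda=1/20$. There are $\kappa,c,C>0$ and a smooth periodic symmetric matrix $P$ of size $d-1$, with $\kappa I\preceq P\preceq(1-\kappa)I$, such that*

$$\|\Gamma(\sigma,\sigma')\|+\|\partial_{\sigma'}\Gamma(\sigma,\sigma')\|\le Ce^{\lambda(\sigma-\sigma')}\qquad(\sigma\ge\sigma'). \tag{7}$$

*Moreover, every closed unit interval in $(-\infty,0]$ contains a point $\sigma'$ with $\|\Gamma(0,\sigma')\|\ge ce^{-\lambda\sigma'}$.*

*Proof.* The matrices $\Gamma$ and $-\partial_{\sigma'}\Gamma$ are blocks of the propagator for $(y,y')$. For (7), it suffices to bound that propagator.

For $d=3$, identify $\mathbb R^2$ with $\mathbb C$. Put $\theta=\sqrt{1/2-\lambda^2}$ and $z=\lambda+i\theta$, and define

$$P(\sigma)y=\tfrac12y-2\lambda z\,e^{2i\theta\sigma}\,\overline y.$$

This real-linear map is symmetric, with eigenvalues $\frac12\pm\sqrt2\lambda\in(0,1)$. Since $z^2+\frac12=2\lambda z$, the function $y=e^{z\sigma}$ is a solution. For any solution, $E=|y'|^2+\frac12|y|^2$ satisfies $E'\le2\sqrt2\lambda|y||y'|\le2\lambda E$. This proves (7).

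For $d=2$, differentiation shows that $Y(\sigma)=\cos\sigma\,\exp\big((\sigma+\frac12\sin2\sigma)/10\big)$ solves $Y''+kY=0$, where

$$k=1+\tfrac25\sin2\sigma-\tfrac1{25}\cos^4\sigma.$$

Take $P(\sigma)=k(\sigma/2)/4$ and $y(\sigma)=Y(\sigma/2)$. The period map over $2\pi$ has determinant one and eigenvalue $-e^{\pi/10}$. Its other eigenvalue is $-e^{-\pi/10}$, which proves (7).

In both cases we have a solution with $|y(0)|=1$ and $|y|+|y'|\le Ce^{\lambda\sigma}$. Multiply it by a translate $\chi$ of a fixed smooth cutoff that rises from $0$ to $1$ on the given unit interval. Variation of constants gives

$$y(0)=\int\Gamma(0,\sigma')\,(2\chi'y'+\chi''y)\,d\sigma',$$

and the last assertion follows. ∎

### C.2. A Convex Flow That Adds Hidden Bits

Let $\bar s$ solve $\ddot{\bar s}+(r/t)\dot{\bar s}+\bar s=0$ from rest at $-1$. It is a multiple of $t^{-(r-1)/2}J_{(r-1)/2}(t)$, with $J_{(r-1)/2}$ the Bessel function, so it has a first zero $T_0=T_0(r)$.

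Since $(t^r\dot{\bar s})'=-t^r\bar s$, there is $T_1>T_0$ with $\dot{\bar s}>0$ on $(0,T_1]$. Energy decay gives $|\bar s|\le1$. We write $x=(s,w)\in\mathbb R\times\mathbb R^{d-1}$ and take $x_0=(-1,0)$.

**Proposition 10.** *Fix $r>0$ and $0<\nu<1$. Let $d=3$ and $0<\Lambda<1/\sqrt8$, or let $d=2$ and $0<\Lambda<1/20$. There are $c,C,K_0>0$ with the following property. For all $K\ge K_0$, $n\ge1$ and $S\in[1,n]$, there are a unit vector $e'$, a number*

$$B\ge c\min\{1,Se^{\Lambda K}/n^2\},$$

*and $C^\infty$ functions $F_\varepsilon\in\mathcal F(4,K^2/T_0^2)$, indexed by $\varepsilon\in\{-1,0,1\}^n$, such that:*

*(a) $F_\varepsilon(0)=0$, $F_\varepsilon(x)\ge\frac14\min\{\|x\|^2,9\}$, and $\nabla F_\varepsilon$ has $\nu$-Hölder constant at most $C$. For $\varepsilon=0$, the solution satisfies $X_0(T_0)=0$.*

*(b) Each query determines an index $j$ such that its answer depends on $\varepsilon$ only through $\varepsilon_j$.*

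*(c) If $\max_k|\sum_{j\le k}\varepsilon_j|\le S$, then*

$$\Big|\langle e',X_\varepsilon(T_0)\rangle-\frac BS\sum_{j=1}^n\varepsilon_j\Big|\le\frac B{100}.$$

*Proof.* Apply Lemma 9 with some $\lambda>\Lambda$. Choose $t_0>0$ with $\lambda(1-2t_0/T_0)>\Lambda$, and put

$$t_2=T_0-t_0,\qquad \mathcal I=[t_0/4,T_1],\qquad\omega_0=K/T_0.$$

Fix an integer $J\ge3$ with $(J-1)(1-\nu)\ge2\nu$. We will choose, in order, a large $\Omega$, then small $\delta,\eta_0,\iota,b_0\in(0,1]$, and finally a large $K_0$. Constants may depend on parameters already fixed, but never on $K,n,S$ or $\varepsilon$.

(i) *The frequency.* Fix a smooth $\psi$ with $0\le\psi'\le1$, equal to $0$ on $(-\infty,0]$ and to $x-1$ for $x\ge2$. Define

$$\frac1{\omega(t)}=\frac{1+\psi\big(\omega_0(t-t_2)/\Omega\big)}{\omega_0}.$$

We require $\Omega\ge\max\{1,T_1\}$ and $\omega_0\ge2\Omega/t_0$. Then $\omega=\omega_0$ for $t\le t_2$, and $\omega=\Omega/(t-t_2)$ on $[T_0,T_1]$. The function $1/\omega$ is $1$-Lipschitz.

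The derivatives of $\psi$ of order at least two are supported where $\omega_0/2\le\omega\le\omega_0$. Differentiation therefore gives, on $\mathcal I$,

$$1\le\frac\Omega{T_1}\le\omega\le\omega_0,\qquad\frac1t\le\frac{C\omega}\Omega,\qquad|\omega^{(j)}|\le\frac{C\omega^{j+1}}\Omega\quad(1\le j\le4), \tag{8}$$

with $C$ independent of $\Omega$. Define

$$\sigma(t)=\int_{T_0}^t\omega,\qquad a(t)=t^{-r/2}\omega^{-1/2},\qquad m(t)=\frac{a(t)}{a(T_0)}e^{\lambda\sigma(t)},$$

$$H(t)=\omega^2P(\sigma(t))-\Big(1+\frac{\ddot a+(r/t)\dot a}a\Big)I.$$

By (8), the scalar correction in $H$ is $O(\omega^2/\Omega)$. The logarithmic derivatives of $m$ and of $m\omega^{J+2}$ are both $\omega(\lambda+O(1/\Omega))$. Fix $\Omega$ large enough that both functions increase and

$$\tfrac\kappa2\omega^2I\preceq H\preceq(1-\tfrac\kappa2)\omega^2I,\qquad\|H^{(j)}\|\le C\omega^{2+j}\ \ (j\le2),\qquad m\omega^{J+2}\le C. \tag{9}$$

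The last bound holds because the value at $T_1$ does not depend on $\omega_0$.

The substitution $w=a(t)y(\sigma(t))$ gives the exact identity

$$\ddot w+\frac rt\dot w+w+H(t)w=a\omega^2(y''+Py).$$

The Green function of the left side is thus $\mathcal G(t,t')=a(t)\Gamma(\sigma(t),\sigma(t'))/(a(t')\omega(t'))$. By (7) and (8), for $t\ge t'$,

$$\omega(t')\|\mathcal G(t,t')\|+\|\partial_{t'}\mathcal G(t,t')\|\le C\frac{m(t)}{m(t')}. \tag{10}$$

For large $K_0$ we have $t_0+1/\omega_0<t_2$. Lemma 9 then provides $t_*\in[t_0,t_0+1/\omega_0]$ and unit vectors $e,e'\in\mathbb R^{d-1}$ such that

$$c_*:=\frac{\omega_0m(t_*)\langle e',\mathcal G(T_0,t_*)e\rangle}{\dot{\bar s}(t_*)}\ge c. \tag{11}$$

We identify $e'$ with $(0,e')$. Since $a(T_0)/a(t_*)\ge c$, we also have

$$1/m(t_*)\ge c\exp\big(\lambda\omega_0(T_0-2t_0)\big). \tag{12}$$

(ii) *A convex objective.* Set

$$\ell(t)=\delta\omega^{-J},\qquad R=\sqrt{\ell^2+w^\top Hw},\qquad U(t,w)=\ell R-\ell^2.$$

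Then $U\ge0$, $\nabla_wU=\ell Hw/R$, and $0\preceq\nabla_w^2U\preceq(\ell/R)H$. By (8) and (9), $|\partial_t^j\ell|\le C\omega^j\ell$ and $|\partial_t^jR|\le C\omega^jR$ for $j\le2$. Hence, for $\|w\|\le2$,

$$|\partial_t^jU|\le C\ell\omega^{j+1}\ \ (0\le j\le2),\qquad\|\nabla_wU\|\le\ell\omega,\qquad\|\partial_t\nabla_wU\|\le C\ell\omega^2.$$

For $\|w\|\ge1$, we also have $\|\nabla_w^2U\|\le C\ell\omega$. Since $J\ge3$, all these bounds are $O(\delta)$, with constants independent of $\delta$.

Let $\tau$ be the inverse of $\bar s$ on $\mathcal I$. Choose smooth cutoffs with values in $[0,1]$ as follows:

- $\chi_1$ equals $1$ on $[t_0/2,(T_0+T_1)/2]$ and is supported in the interior of $\mathcal I$;
- $\chi_2$ equals $1$ on $\|w\|\le1$ and is supported in $\|w\|<2$.

Let $Q$ be a smooth convex radial function that is $4$-Lipschitz, has Hessian at most $I$, and equals $\frac12\|x\|^2$ on $\|x\|\le3$. Define

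$$F_0(s,w)=Q(s,w)+\chi_1(\tau(s))\,\chi_2(w)\,U(\tau(s),w),$$

with the second term extended by zero. That term is supported in $\|x\|<3$. Its Hessian is $O(\delta)$, apart from the positive semidefinite block $\chi_1\nabla_w^2U\preceq H$ on $\|w\|\le1$. Fix $\delta$ so that the $O(\delta)$ part has norm at most $1/4$.

For the exceptional block, our choice of $J$ gives

$$\|\nabla_wU(t,w)-\nabla_wU(t,w')\|\le\min\{\omega^2\|w-w'\|,2\ell\omega\}\le2\|w-w'\|^\nu. \tag{13}$$

We need two further estimates. Writing $U=\ell\,w^\top Hw/(R+\ell)$, and using $1-\ell/R\le w^\top Hw/(2\ell^2)$, we obtain

$$|\partial_tU|\le C\omega^3\|w\|^2,\qquad\|\nabla_wU-Hw\|\le C\omega^{2J+4}\|w\|^3. \tag{14}$$

(iii) *Hidden bits.* Put $s_*=\bar s(t_*)$ and $\Delta=\iota/(n\omega_0)$. Fix a smooth $\varphi\ge0$ with compact support in $(0,1)$ and integral one. Define

$$G_j(s,w)=-\eta\Delta\,\varphi\Big(\frac{s-s_*}\Delta-j+1\Big)\chi_2\Big(\frac w\Delta\Big)\langle e,w\rangle,\qquad F_\varepsilon=F_0+\sum_j\varepsilon_jG_j.$$

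The $G_j$ have disjoint compact supports and Hessians $O(\eta)$, uniformly in $\Delta$. Fix $\eta_0$ so that these Hessians have norm at most $1/4$ for $0<\eta\le\eta_0$. For large $K_0$, their supports lie in $\|x\|<3$ and avoid the origin.

On $\|x\|\le3$, again for large $K_0$,

$$\tfrac12I\preceq\nabla^2F_\varepsilon\preceq\big((1-\tfrac\kappa2)\omega_0^2+\tfrac32\big)I\preceq\omega_0^2I.$$

Elsewhere $F_\varepsilon=Q$. A convex function that agrees with $Q$ outside a bounded set is $4$-Lipschitz, so $F_\varepsilon\in\mathcal F(4,\omega_0^2)$. Also $F_\varepsilon(0)=0$, $\nabla F_\varepsilon(0)=0$, and $X_0=(\bar s,0)$ on $[0,T_0]$. Together with (13) and the bounds on the other second derivatives, this proves (a).

For (b), consider the point $y=\operatorname{prox}_{\gamma F_0}(x)$. If it lies outside all the supports, it satisfies the proximal optimality condition for every $F_\varepsilon$, and the answer is independent of $\varepsilon$.

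Suppose instead that $y\in\operatorname{supp}G_j$. The proximal point for $F_0+\varepsilon_jG_j$ must also lie in $\operatorname{supp}G_j$. Otherwise it would satisfy the optimality condition for $F_0$ and would equal $y$. Near this point, $F_\varepsilon=F_0+\varepsilon_jG_j$. It is therefore also the proximal point for $F_\varepsilon$, with the same germ. This proves (b).

(iv) *The trajectory.* Define

$$b=\frac{\eta\Delta^2S}{\omega_0m(t_*)}=\frac{\eta\iota^2S}{n^2\omega_0^3m(t_*)},$$

and take the largest $\eta\le\eta_0$ for which $b\le b_0$. Once $\iota$ and $b_0$ are fixed, (12) and the choice of $t_0$ give

$$b\ge c\min\{1,Se^{\Lambda K}/n^2\}. \tag{15}$$

Assume the partial sums of $\varepsilon$ are bounded by $S$ in absolute value, and put

$$\Phi(s)=\eta\Delta\int_{-\infty}^s\sum_j\varepsilon_j\,\varphi\Big(\frac{s'-s_*}\Delta-j+1\Big)ds'.$$

Then $|\Phi|\le\eta\Delta^2S$, and $\Phi=\eta\Delta^2\sum_j\varepsilon_j$ beyond the last bump.

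Write $X_\varepsilon=(s,w)$ and $D=s-\bar s$. Up to time $t_*$, the solution is $(\bar s,0)$. Consider the maximal interval starting at $t_*$, within $[t_*,T_0]$, on which

$$\|w\|\le2C_1b\,m,\qquad|D|+|\dot D|\le\sqrt b\,m. \tag{16}$$

The constant $C_1$ is specified below.

For small $b_0$, (9) and (16) imply $\|X_\varepsilon\|<3$, $\|w\|\le1$, and

$$\dot s\ge\tfrac12\min_{[t_0,T_0]}\dot{\bar s},\qquad|\tau(s)-t|\le C\sqrt b/\omega(t).$$

Thus $\chi_1=1$ near $\tau(s)$. Since $1/\omega$ is $1$-Lipschitz, $\omega$ stays within a factor two of $\omega(t)$ between $t$ and $\tau(s)$.

The trajectory spends time at most $C\iota/\omega_0$ in the slab containing the bumps. During that time $m\le Cm(t_*)$, and so

$$\|w\|\le CC_1\eta\Delta^2S/\omega_0\le CC_1\Delta/\omega_0^2<\Delta$$

for large $K_0$. Hence $\sum_j\varepsilon_jG_j=-\Phi'(s)\langle e,w\rangle$ near the trajectory. The equations of motion become

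$$\ddot D+\frac rt\dot D+D=-\tau'(s)\,\partial_tU(\tau(s),w)+\Phi''(s)\langle e,w\rangle, \tag{17}$$

$$\ddot w+\frac rt\dot w+w+H(t)w=\Phi'(s)e+\mathcal R,\qquad\mathcal R=H(t)w-\nabla_wU(\tau(s),w). \tag{18}$$

We first estimate the response to the bumps,

$$w_0(t)=\int_{t_*}^t\mathcal G(t,t')e\,\Phi'(s(t'))\,dt'.$$

Let $\tilde t$ be the earlier of $t$ and the exit time from the slab, and set $V(t')=\mathcal G(t,t')e/\dot s(t')$. Integration by parts gives

$$w_0(t)=V(t_*)\Phi(s(\tilde t))+\int_{t_*}^{\tilde t}V'(t')\big[\Phi(s(\tilde t))-\Phi(s(t'))\big]dt'.$$

By (4), $|\ddot s|\le8$. By (10), $\omega_0\|V(t_*)\|$ and $\|V'\|$ are at most $Cm(t)/m(t_*)$. Therefore

$$\|w_0(t)-V(t_*)\Phi(s(\tilde t))\|\le C\iota b\,m(t),\qquad\|w_0(t)\|\le C_1b\,m(t). \tag{19}$$

The constants in (19) use only (10) and the displayed bounds on $\dot s$ and $\ddot s$. This defines $C_1$ without circularity, and independently of $\iota$ and $b_0$.

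Next, $|\Phi''|\le C$. By (9), (14) and (16), the right side of (17) is at most $Cbm$ in absolute value. The energy estimate for $D^2+\dot D^2$ and the monotonicity of $m$ give

$$|D|+|\dot D|\le Cbm. \tag{20}$$

In particular, $|\tau(s)-t|\le Cbm$. Using (9) and (14) once more,

$$\|\mathcal R\|\le C\big(\omega^3bm+\omega^{2J+4}b^2m^2\big)\|w\|\le Cb^2m.$$

Variation of constants in (18), with (10), yields

$$\|w(t)-w_0(t)\|\le Cb^2m(t). \tag{21}$$

For small $b_0$, estimates (19)–(21) make both inequalities in (16) strict. By continuity, (16) holds on all of $[t_*,T_0]$.

At time $T_0$, all bumps have been crossed and $m(T_0)=1$. By (11), (19) and (21),

$$\Big|\langle e',w(T_0)\rangle-\frac{c_*b}S\sum_j\varepsilon_j\Big|\le C(\iota+b_0)b.$$

Choose $\iota$ and $b_0$ so that $C(\iota+b_0)\le c/100$, with $c$ from (11). Then $B=c_*b$ satisfies (c), and (15) gives the required lower bound on $B$. ∎

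In higher dimensions, we extend these functions so that they do not depend on the extra coordinates. The query property and the trajectories are preserved. By the scaling in Appendix A, it suffices below to take $L=4$ and $T=T_0$. By (b), an algorithm with $N$ queries reads at most $N$ entries of $\varepsilon$.

### C.3. Proof of Theorem 2

Apply Proposition 10 with $d=2$, $\Lambda=1/40$, $n=100N$ and $S=1$. Take $K\ge K_0$ with $e^{\Lambda K}\ge n^2$, so that $B\ge c$.

When the algorithm runs on $\varepsilon=0$, some index $j$ is read with probability at most $N/n=0.01$. Let $F_1$ correspond to the $j$th coordinate vector. The runs on $F_0$ and $F_1$ coincide unless index $j$ is read.

By (a), $X_0(T_0)=0$ is the common minimizer, at distance one from $x_0$. By (c), $\|X_1(T_0)\|\ge0.99B$. The objective and Hölder bounds follow from (a). ∎

### C.4. Proof of the Lower Bounds in Theorem 3

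Use Proposition 10 with $\nu=1/2$ and $n=2N$.

(i) *Deterministic algorithms.* Take $S=n$ and run the algorithm on $\varepsilon=0$. Now set all unread entries to $1$, leaving the others zero. The output is unchanged, and $\sum_j\varepsilon_j\ge S/2$.

By (a) and (c), the two endpoints are at least $0.49B$ apart. One of the two errors is therefore at least $B/5$, where $B\ge c\min\{1,e^{\Lambda K}/(2N)\}$.

(ii) *Randomized algorithms.* Take $S=\min\{n,6\sqrt n\}$, and let the entries of $\varepsilon$ be independent uniform signs. By Kolmogorov's inequality, the hypothesis of (c) fails with probability at most $1/36$.

Reveal additional entries if necessary, so that exactly $N$ are known. Condition on these entries and on the algorithm's random bits. The output is then fixed, and the sum $Z$ of the other entries is a sum of $N$ independent signs.

Since $\mathbb EZ^2=N$ and $\mathbb EZ^4\le3N^2$, the Paley–Zygmund inequality gives $\mathbb P(|Z|\ge\sqrt N/2)\ge3/16$. By symmetry, for every real $z$,

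$$\mathbb P\big(|Z-z|\ge\sqrt N/2\big)\ge3/32.$$

Hence, with probability at least $3/32-1/36>1/16$, the error is at least

$$B\Big(\frac{\sqrt N}{2S}-\frac1{100}\Big)\ge B\Big(\frac1{12\sqrt2}-\frac1{100}\Big)>\frac B{25}.$$

Some fixed $\varepsilon$ therefore has expected error at least $B/400$. Since $S\ge\sqrt n$, we have $B\ge c\min\{1,e^{\Lambda K}/(2N)^{3/2}\}$. ∎

### C.5. Proof of Corollary 6

Part 1 follows from Theorem 5, because $\sqrt{\beta/8}\,T\le(\theta/2)\log\rho$.

For part 2, choose $\Lambda<1/\sqrt8$ with $\sqrt2\,\theta\Lambda>1/2$. Since $K=\sqrt2\,\theta\log\rho+o(1)$, we have $e^{\Lambda K}/N\to\infty$. When $g=0$, each step of (3) uses one proximal query to $f$ in the norm $\|\cdot\|_M$. The deterministic lower bound of Theorem 3 applies. ∎
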